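\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithmic,algorithm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{example}[theorem]{Example}
\newtheorem{definition}[theorem]{Definition}
\numberwithin{equation}{section}

\newcommand{\W}{\mathcal W}
\newcommand{\QT}{\mathcal{QT}_{\infty}}
\newcommand{\M}{\mathcal M}
\newcommand{\N}{\mathcal N}
\newcommand{\one}{\mathbf 1}

\begin{document}
\title{Square roots of possibly singular quasi-Toeplitz $M$-matrices: existence and a scaled doubling algorithm}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Let $A=I-A_1$ be a semi-infinite quasi-Toeplitz $M$-matrix, with $A_1\geq0$ and $\rho(A_1)\leq1$. The known convergence theorem for the doubling algorithm that computes the correction part of its square root assumes $\|A_1\|_\infty<1$ and the absence of breakdown. We show that a scaled doubling algorithm never breaks down, and that it converges exactly when $A$ has a square root that is a quasi-Toeplitz $M$-matrix. If $A$ is a banded Toeplitz matrix plus a finitely supported correction, such a root exists if and only if $t(A+tI)^{-1}$ is bounded as $t\downarrow0$; this can fail even for irreducible $A$. Under this resolvent bound, $2\log_2\ln(1/\epsilon)+O(1)$ suitably scaled steps give accuracy $\epsilon$, whereas the unscaled algorithm may need about $\log_2(1/\epsilon)$ steps. For $\|A_1\|_\infty\leq1-\gamma$ with $0\leq\gamma\leq1/2$, our step count is optimal in the worst case, up to an additive constant, among algorithms built from linear combinations, products and quotients. All results are in exact arithmetic.
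\end{abstract}

\section{Introduction}
Infinite $M$-matrices that are close to Toeplitz arise in the study of random walks in the quarter plane. They are naturally treated in the class $\QT$ of matrices $T(a)+E$. Here the Toeplitz part $T(a)=(a_{j-i})_{i,j\geq1}$ has a symbol $a(z)=\sum_{j\in\mathbb Z}a_jz^j$ in the Wiener algebra $\W$, that is, $\|a\|_{\W}=\sum_j|a_j|<\infty$, and the correction part $E=(e_{ij})$ has finite norm and satisfies $\lim_i\sum_j|e_{ij}|=0$. With the norm $\|U\|=\|U\|_\infty=\sup_i\sum_j|u_{ij}|$, this class is a Banach algebra \cite[Theorem 2.16]{BMMR}. Its arithmetic is implemented in \cite{BMR}. Up to a positive factor, every $M$-matrix in $\QT$ has the form
\begin{equation}\label{A}
A=I-A_1=T(a)+E_A,\qquad A_1\in\QT,\quad A_1\geq0,\quad\rho(A_1)\leq1 .
\end{equation}

Meng \cite{Meng} proved that if $\|A_1\|<1$, then $A=(I-B)^2$ for a unique $B=T(b)+E_B\in\QT$ with $B\geq0$ and $\|B\|<1$; a wider class of infinite $M$-matrices is considered in \cite{Meng2}. Chen, Kim and Meng \cite{CKM} obtain $b$ by interpolation, and $E_B$ by a fixed-point iteration or by the structure-preserving doubling algorithm (SDA) in the form given in \cite{BM}. Their convergence result \cite[Theorem 3.4]{CKM} states that, if $\|A_1\|<1$ and SDA does not break down, then the iterates $P_k$ satisfy
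\begin{equation}\label{old}
\limsup_k\|E_B-P_k\|^{1/2^k}\leq\rho(B)\rho\big((2I-B)^{-1}\big)=\frac{1-\sqrt{\gamma}}{1+\sqrt{\gamma}},\qquad\gamma=1-\rho(A_1).
\end{equation}
This leaves open breakdown, the case $\|A_1\|\geq1$, and the cost near singularity.

For finite matrices more is known. An $M$-matrix square root exists exactly when zero is not a defective eigenvalue, and hence always in the irreducible case \cite{AS}. Componentwise accurate algorithms for singular matrices have recently been given in \cite{BIMM1,BIMM2}. Cyclic reduction then converges linearly, with factor $1/2$, and a rank-one shift restores quadratic convergence in the irreducible case \cite{BIMM1}. Such a shift is of no help when the symbol $a$ vanishes at $z=1$, since a correction does not change the symbol. For operators on a Hilbert space with numerical range in a sector, an $O(2^{-k})$ bound for Newton's iteration is proved in \cite{BW}.

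In this paper we treat the whole class \eqref{A}. The main result, Theorem \ref{thm:main}, concerns a scaled doubling algorithm. The algorithm never breaks down, and it converges if and only if $A$ has an $M$-matrix square root in $\QT$. For every invertible $A$, with a suitable scaling, the right-hand side of \eqref{old} is replaced by $\exp(-\pi^2/(2\ln(64/\gamma)))$. This is a gain for small $\gamma$: when $\gamma=10^{-8}$ the two values are about $0.9998$ and $0.80$. If $t\|(A+tI)^{-1}\|\leq M$ for $0<t\leq1$, with $A$ singular or not, then $k\geq3$ steps, with a scaling that depends only on $k$, give an error of at most
\[
340\,M\exp\big(-0.9\cdot2^{k/2}\big).
\]
For a banded symbol and a finitely supported correction, we prove that this resolvent bound is also necessary for the root to exist. Thus the estimate covers every such matrix for which the problem has a solution. We also prove a lower bound that matches our step count, up to an additive constant, on the class $\|A_1\|\leq1-\gamma$ with $0\leq\gamma\leq1/2$. As for the SDA of \cite{CKM}, we show that it cannot break down if $\|A_1\|\leq1$, and that it can for an invertible $M$-matrix with $\|A_1\|>1$.

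The scaling itself is not new. It is the optimal scaling of Newton's iteration, classical for scalars \cite[Section V.5.C]{Braess} and studied for matrices by Beckermann \cite{Beck} and Gawlik \cite{Gawlik}. Gawlik's error bounds, which like ours use the maximum principle, are in the $2$-norm and require a spectral set that avoids $(-\infty,0]$. Our bounds are entrywise and allow the origin to be in the spectrum. The existence proof starts from the monotonicity argument of \cite{AS}. The sufficiency of a resolvent bound for the existence of fractional powers goes back to Balakrishnan \cite{Bal}. The reduction to a finite system by means of the zeros in the unit disc is used for eigenvalues in \cite{BIMMR}, and our lower bound is a discrete version of Newman's \cite{Newman}.

The introduction ends with some notation and known facts. Section \ref{sec:ex} deals with existence, and Section \ref{sec:corr} with the two doubling algorithms. Section \ref{sec:low} contains the lower bound. Examples follow in Section \ref{sec:examples} and conclusions in Section \ref{sec:concl}.

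\subsection{Preliminary concepts}
Inequalities and absolute values of matrices are entrywise, $\rho$ is the spectral radius on $\ell^\infty$, and $\one=(1,1,\ldots)^T$.

\begin{definition}
A matrix $\beta I-U\in\QT$ is an $M$-matrix if $U\geq0$ and $\rho(U)\leq\beta$. It is an invertible $M$-matrix if $\rho(U)<\beta$. A matrix $T(a)+E$ is finitely representable if $a$ is a Laurent polynomial and $E$ has finitely many nonzero entries.
\end{definition}

We need the following standard facts; see \cite{BMMR,Meng}. The last inequality follows from $u(1)^n=\|u^n\|_{\W}\leq\|U^n\|$.

\begin{lemma}\label{lem:facts}
Let $U=T(u)+E_U$ and $V=T(v)+E_V$ belong to $\QT$. Then
\begin{itemize}
\item[{\rm i)}] $UV$ has symbol $uv$, and $T(u)T(v)=T(uv)-H(u^-)H(v^+)$, where $H(u^-)=(u_{1-i-j})_{i,j\geq1}$ and $H(v^+)=(v_{i+j-1})_{i,j\geq1}$;
\item[{\rm ii)}] $\|u\|_{\W}=\|T(u)\|\leq\|U\|$, $\|E_U\|\leq2\|U\|$, and $\lim_i(U\one)_i=u(1)$;
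\item[{\rm iii)}] if $U\geq0$, then $T(u)\geq0$ and $u(1)\leq\rho(U)$.
\end{itemize}
\end{lemma}

The spectral radius is subadditive on commuting elements. Hence a norm limit of commuting matrices of spectral radius at most $1$ has spectral radius at most $1$.

From now on $A$ is as in \eqref{A}, and $p=1-a$ is the symbol of $A_1$. Thus $p_j\geq0$ and $p(1)\leq1$. For $t>0$ we set
\[
G(t)=(A+tI)^{-1}=\sum_{n\geq0}\frac{A_1^n}{(1+t)^{n+1}}\geq0,\qquad M(A)=\sup_{0<t\leq1}t\|G(t)\| .
\]
Note that $M(A)\leq1$ if $\|A_1\|\leq1$, and $M(A)<\infty$ if $\rho(A_1)<1$. Finally, write $f(x)=1-\sqrt{1-x}=\sum_{n\geq1}c_nx^n$. Then
\begin{equation}\label{cn}
c_n=\frac1\pi\int_0^\infty\frac{t^{1/2}\,dt}{(1+t)^{n+1}},\qquad\frac14\leq n^{3/2}c_n\leq\frac12,\qquad\sum_{n\geq1}c_n=1 .
\end{equation}
The first formula is a Beta integral. The bounds hold because $c_{n+1}/c_n=(2n-1)/(2n+2)$, so that $n^{3/2}c_n$ decreases from $1/2$ to $1/(2\sqrt\pi)$.

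\section{Existence of the square root}\label{sec:ex}

\subsection{A general criterion}
Let $B_N=\sum_{n=1}^Nc_nA_1^n$. We first compare $B_N$ with any candidate root.

\begin{lemma}\label{lem:dom}
Let $S$ be a matrix of finite norm, with nonpositive off-diagonal entries, such that $S^2=A$. Then $B_N\leq I-S$ for all $N$.
\end{lemma}

\begin{proof}
We have $1\geq A_{ii}=S_{ii}^2+\sum_{j\neq i}S_{ij}S_{ji}\geq S_{ii}^2$. Hence $C=I-S\geq0$, and $C=\frac12(A_1+C^2)$. Define polynomials by $g_0=0$ and $g_{j+1}(x)=\frac12(x+g_j(x)^2)$. Their coefficients are nonnegative, and $g_j(A_1)\leq C$ by induction. Since $f-g_{j+1}=\frac12(f+g_j)(f-g_j)$, we have $f-g_N=O(x^{N+1})$. Therefore $B_N\leq g_N(A_1)\leq C$.
\end{proof}

\begin{theorem}\label{thm:ex}
The matrix $A$ has an $M$-matrix square root in $\QT$ if and only if the series $B=\sum_{n\geq1}c_nA_1^n$ converges in norm. In that case $I-B$ is the entrywise largest such root.
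\end{theorem}

\begin{proof}
If the series converges in norm, then $B\in\QT$ and $B\geq0$. Also $\rho(B)\leq1$, because $\rho(B_N)\leq1$. All terms are nonnegative and may be rearranged, so $f^2=2f-x$ gives $(I-B)^2=A$. Maximality follows from Lemma \ref{lem:dom}.

Conversely, let $S\in\QT$ be an $M$-matrix with $S^2=A$ and symbol $s$. Lemma \ref{lem:facts} gives $s(1)\geq0$ and $s(1)^2=1-p(1)$, so $1-s(1)=f(p(1))$. By Lemma \ref{lem:dom}, the series converges entrywise to some $B\leq I-S$. The numbers $\theta_{N,i}=((B-B_N)\one)_i$ decrease to zero in $N$ for each $i$, and
\[
\limsup_i\theta_{N,i}\leq\lim_i\big((I-S-B_N)\one\big)_i=\sum_{n>N}c_np(1)^n\leq\sum_{n>N}c_n .
\]
Given $\epsilon>0$, there are therefore $N_0$ and $i_0$ with $\theta_{N,i}<\epsilon$ for all $N\geq N_0$ and $i>i_0$. For large $N$ the same holds in the finitely many remaining rows. Hence $\|B-B_N\|\to0$.
\end{proof}

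When the series converges in norm we write $A^{1/2}=I-B$ and $B=T(b)+E_B$. For $\|A_1\|<1$ we have $\|B\|<1$, so this is the root considered in \cite{Meng,CKM}.

\begin{lemma}\label{lem:tail}
If $M=M(A)<\infty$, then $\|\sum_{n>N}c_nA_1^n\|\leq3M/\sqrt N$ for all $N\geq1$. In particular, $A^{1/2}$ exists.
\end{lemma}

\begin{proof}
Split the integral in \eqref{cn} at $t=1/N$. For $t\geq1/N$ and $n>N$,
\[
(1+t)^{-n-1}\leq\Big(\frac{1+1/N}{1+t}\Big)^{N+1}(1+1/N)^{-n-1}\leq\frac{4\,(1+1/N)^{-n-1}}{(1+t)^{N+1}} .
\]
Consequently
\[
\sum_{n>N}c_nA_1^n\leq\frac1\pi\int_0^{1/N}t^{1/2}G(t)\,dt+4c_NG(1/N).
\]
By \eqref{cn}, the norm of the right-hand side is at most $(2/\pi+2)M/\sqrt N$.
\end{proof}

\subsection{Finitely representable matrices}
In this subsection, $m\geq1$ is chosen so that $p(z)=\sum_{|j|\leq m}p_jz^j$ and $E_A$ vanishes outside its leading $m\times m$ block. The next result shows that $\|G(t)\|$ cannot grow at a rate strictly between $t^{-1}$ and $t^{-3/2}$.

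\begin{theorem}\label{thm:dich}
Let $A$ be finitely representable. Then exactly one of the following holds:
\begin{itemize}
\item[{\rm (i)}] $M(A)<\infty$, and $A^{1/2}$ exists in $\QT$;
\item[{\rm (ii)}] $\|G(t)\|\geq ct^{-3/2}$ for some $c>0$ and all small $t>0$, and $A$ has no square root of finite norm with nonpositive off-diagonal entries.
\end{itemize}
\end{theorem}

\begin{proof}
Let $x=x(t)=G(t)\one$, so that $x_i>0$ and $\|G(t)\|=\sup_ix_i$. For $i>m$,
\begin{equation}\label{rec}
(1+t)x_i-\sum_{|j|\leq m}p_jx_{i+j}=1 .
\end{equation}
If $\sup_ix_i$ exceeds $\max_{i\leq m}x_i$, then \eqref{rec} gives $(1+t)\sup_ix_i\leq1+\sup_ix_i$. Thus
\begin{equation}\label{maxpr}
\|G(t)\|\leq\max\{1/t,x_1(t),\ldots,x_m(t)\}.
\end{equation}
We show that $x_1,\ldots,x_m$ are meromorphic functions of $\sqrt t$ at the origin.

By Rouch\'e's theorem, the polynomial $\phi_t(z)=z^m(1+t-p(z))$ has exactly $m$ zeros in the open unit disc and none on the unit circle. Write $\phi_t=\pi_t\psi_t$, where $\pi_t$ is the monic polynomial with these $m$ zeros. Let $\Sigma$ be the left shift on $\ell^\infty$, and let $y=x-(1+t-p(1))^{-1}\one$. Equation \eqref{rec} says that $\phi_t(\Sigma)y=0$. Since $\psi_t$ has no zeros in the closed disc, $\psi_t(\Sigma)$ is invertible, and hence $\pi_t(\Sigma)y=0$.

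The first $m$ equations of $(A+tI)x=\one$ and the first $m$ equations of $\pi_t(\Sigma)y=0$ form a square linear system for $x_1,\ldots,x_{2m}$. This system is nonsingular. Indeed, a solution of the homogeneous system extends, by the recurrence with characteristic polynomial $\pi_t$, to a bounded null vector of $A+tI$, which must be zero. By Cramer's rule, it suffices to prove that the coefficients of $\pi_t$ are analytic in $\sqrt t$ at the origin.

If $p$ is constant, then $\pi_t=z^m$. Otherwise $\phi_0\not\equiv0$, and as $t\downarrow0$ the zeros of $\pi_t$ approach zeros of $\phi_0$ in the closed disc. Choose $r<1$ such that all zeros of $\phi_0$ in the open disc lie in $|z|<r$. The power sums of the zeros of $\phi_t$ in $|z|<r$ are contour integrals that depend analytically on $t$. So the monic factor with these zeros is analytic in $t$.

Now let $|\xi|=1$ and $p(\xi)=1$. Since $p_j\geq0$ and $p(1)\leq1$, we have $\xi^j=1$ whenever $p_j>0$. Hence $(z\frac{d}{dz})^2p(\xi)=\sum_jj^2p_j>0$, and $p-1$ vanishes at $\xi$ to order one or two. Near $\xi$ we can thus write $p-1=g$ or $p-1=g^2$, with $g$ conformal. The solutions of $p(z)=1+t$ near $\xi$ are $g^{-1}(t)$ or $g^{-1}(\pm\sqrt t)$, and are analytic in $\sqrt t$. None of them meets the unit circle for $t>0$, so each is a zero of $\pi_t$ either for all small $t>0$ or for none. This proves the claim.

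It follows that $x_i(t)\sim\beta_it^{-\nu_i/2}$ for $i\leq m$, with $\beta_i>0$ and $\nu_i\in\mathbb Z$. If all $\nu_i\leq2$, then \eqref{maxpr} and Lemma \ref{lem:tail} give (i). If some $\nu_i\geq3$, then by \eqref{cn}
\[
\frac23+\pi\sum_{n\geq1}c_n(A_1^n\one)_i\geq\int_0^1t^{1/2}x_i(t)\,dt=\infty ,
\]
and Lemma \ref{lem:dom} gives (ii).
\end{proof}

We call $A$ irreducible if for all $i,j$ there is $n$ with $(A_1^n)_{ij}>0$. In finite dimension this guarantees a root. Here there is exactly one obstruction.

\begin{theorem}\label{thm:irr}
Let $A$ be finitely representable and irreducible. Then $A$ has no $M$-matrix square root in $\QT$ if and only if
\begin{equation}\label{bad}
p(1)=1,\qquad p'(1)>0,\qquad\sum_{n\geq0}(A_1^n)_{11}=\infty .
\end{equation}
\end{theorem}

\begin{proof}
By Theorem \ref{thm:dich}, we must show that \eqref{bad} is equivalent to $M(A)=\infty$. By irreducibility, the entries of $\sum_nA_1^n$ are either all finite or all infinite. Let $\chi$ be the indicator vector of $F=\{1,\ldots,m\}$, and let $v(t)=G(t)\chi$ for $0<t\leq1$. As in \eqref{maxpr}, $\|v(t)\|=\max_{i\in F}v_i(t)$.

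We have $A_1v\leq(1+t)v$, so $v_i\geq2^{-n}(A_1^n)_{ij}v_j$. By irreducibility, $v_i/\|v\|$ is bounded away from zero for each $i$, uniformly in $t$. A pointwise limit of $v/\|v\|$ along a sequence $t\to0$ is therefore a vector $u$ with $0<u_i\leq1$ and $A_1u\leq u$. Then $tG(t)u\leq u$. Since $\chi$ is bounded by a multiple of $u$, we get $\|v(t)\|=O(1/t)$.

The vector $h=A_1\one-p(1)\one$ is supported in $F$, and
\[
(1+t-p(1))\,G(t)\one=\one+G(t)h\leq\one+\|h\|\,v(t).
\]
This gives $M(A)<\infty$ if $p(1)<1$. It also gives $M(A)<\infty$ if $\sum_n(A_1^n)_{11}<\infty$, because then $\|v(t)\|$ is bounded.

Now let $p(1)=1$, and consider the random walk with step distribution $(p_j)$. By irreducibility, $p$ is not constant. If $p'(1)\leq0$, the walk started at any $i>m$ reaches $F$ almost surely. Since $u$ is superharmonic outside $F$, it follows that $u\geq c\one$ with $c=\min_{i\in F}u_i>0$. Thus $tG(t)\one\leq u/c$, and again $M(A)<\infty$.

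Finally, assume \eqref{bad}. Let $g_i$ be the probability that the walk started at $i$ never visits $F$. Then $g_i=0$ on $F$, and $g_i>0$ for $i>m$ because the drift is positive. The vector $h'=A_1g-g$ is nonnegative and supported in $F$, and by irreducibility $h'_i>0$ for some $i$. From $(A+tI)g=tg-h'$ we obtain
\[
tG(t)\one\geq tG(t)g=g+G(t)h' .
\]
As $G(t)_{ii}\to\infty$ when $t\downarrow0$, we conclude that $M(A)=\infty$.
\end{proof}

\section{Computing the correction part}\label{sec:corr}

\subsection{The structure-preserving doubling algorithm}
Assume that $A^{1/2}$ exists. Set $T=T(b)$, $R=T^2-2T+A_1$ and $S=(2I-T)^{-1}$. The fixed-point iteration of \cite{CKM} is
\[
K_0=0,\qquad K_{j+1}=(2I-T-K_j)^{-1}(R+K_jT).
\]
Their SDA, with the starting values determined by the pencil (see \cite[equation (17)]{BM}), is given by $E_0=SA_1$, $P_0=SR$, $F_0=Q_0=S$ and
\[
\begin{aligned}
E_{k+1}&=E_k(I-Q_kP_k)^{-1}E_k,&P_{k+1}&=P_k+F_k(I-P_kQ_k)^{-1}P_kE_k,\\
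F_{k+1}&=F_k(I-P_kQ_k)^{-1}F_k,&Q_{k+1}&=Q_k+E_k(I-Q_kP_k)^{-1}Q_kF_k .
\end{aligned}
\]
The following result removes the breakdown hypothesis from \eqref{old}, and it includes singular matrices.

\begin{theorem}\label{thm:sda}
If $\|A_1\|\leq1$, then SDA does not break down, $P_k=K_{2^k}$, and $\|E_B-P_k\|\leq2/(2^k+1)$.
\end{theorem}

\begin{proof}
The map $\Phi(W)=(2I-W)^{-1}A_1$ sends the closed unit ball into itself, and $\|T\|\leq\|B\|\leq1$. Direct substitution shows that $T+K_j=\Phi^j(T)$, so the $K_j$ are well defined. By induction $\|\Phi^j(0)\|\leq j/(j+1)$. The identity
\[
\Phi(W)-\Phi(W')=(2I-W)^{-1}(W-W')\Phi(W')
\]
then gives $\|\Phi^j(W)-\Phi^j(0)\|\leq1/(j+1)$ for $\|W\|\leq1$. Taking $W=T$ and $W=B=\Phi(B)$, we find $\|E_B-K_j\|\leq2/(j+1)$.

Next, let
\[
L=\begin{bmatrix}T&I\\-R&2I-T\end{bmatrix},\qquad\M_k=\begin{bmatrix}E_k&0\\-P_k&I\end{bmatrix},\qquad\N_k=\begin{bmatrix}I&-Q_k\\0&F_k\end{bmatrix}.
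\]
Since $[-K_j\ \ I]L=(2I-T-K_j)[-K_{j+1}\ \ I]$, the second block row of $L^j$ is $\Delta_j[-K_j\ \ I]$ with $\Delta_j$ invertible. One checks that $\M_0=\N_0L$.

Suppose that $\M_k=\N_kL^j$ with $j=2^k$. Comparing blocks gives $F_k=\Delta_j^{-1}$, $P_k=K_j$ and $(L^j)_{12}=Q_k\Delta_j$. The $(2,2)$ block of $L^jL^j$ is therefore
\[
\Delta_{2j}=\Delta_j(I-P_kQ_k)\Delta_j .
\]
So $I-P_kQ_k$ is invertible, and with it $I-Q_kP_k$. The matrices
\[
\widehat\M=\begin{bmatrix}E_k(I-Q_kP_k)^{-1}&0\\-F_k(I-P_kQ_k)^{-1}P_k&I\end{bmatrix},\quad
\widehat\N=\begin{bmatrix}I&-E_k(I-Q_kP_k)^{-1}Q_k\\0&F_k(I-P_kQ_k)^{-1}\end{bmatrix}
\]
satisfy the usual doubling relations $\widehat\M\N_k=\widehat\N\M_k$, $\M_{k+1}=\widehat\M\M_k$ and $\N_{k+1}=\widehat\N\N_k$. Hence $\M_{k+1}=\N_{k+1}L^{2j}$, which completes the induction.
\end{proof}

Examples \ref{ex:slow} and \ref{ex:break} show that this rate is attained and that the norm hypothesis cannot be dropped. We therefore turn to a different iteration.

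\subsection{A scaled doubling algorithm}
Fix $0<\delta<1$. Starting from $X_0=\sqrt{2-\delta}\,I$ and $\alpha_0=\sqrt{\delta/(2-\delta)}$, define
\begin{equation}\label{sc}
Y_k=X_k^{-1}A,\qquad X_{k+1}=\frac12\Big(\sqrt{\alpha_k}\,X_k+\frac{Y_k}{\sqrt{\alpha_k}}\Big),\qquad\alpha_{k+1}=\frac{2\sqrt{\alpha_k}}{1+\alpha_k}.
\end{equation}
This is Newton's iteration, optimally scaled for the interval $[\delta,2-\delta]$ \cite{Beck,Gawlik}. Write $X_k=T(x_k)+D_k$ and $Y_k=T(y_k)-C_k$. By Lemma \ref{lem:facts}, the equation $X_kY_k=A$ splits into a scalar equation for the symbols and a linear equation for $C_k$. This gives Algorithm \ref{alg}, in which only corrections are updated as matrices.

\begin{algorithm}
\caption{Scaled doubling for the correction part}\label{alg}
\begin{algorithmic}[1]
\REQUIRE $A=T(a)+E_A$, a parameter $0<\delta<1$ and a number of steps $k$.
\ENSURE An approximation $C_k$ to $E_B$.
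\STATE Set $\alpha_0=\sqrt{\delta/(2-\delta)}$, $x_0=\sqrt{2-\delta}$ and $D_0=0$.
\FOR{$j=0,\ldots,k$}
\STATE Set $y_j=a/x_j$ and solve $(T(x_j)+D_j)C_j=D_jT(y_j)-H(x_j^-)H(y_j^+)-E_A$.
\STATE Set $x_{j+1}=(\alpha_jx_j+y_j)/(2\sqrt{\alpha_j})$ and $D_{j+1}=(\alpha_jD_j-C_j)/(2\sqrt{\alpha_j})$.
\STATE Set $\alpha_{j+1}=2\sqrt{\alpha_j}/(1+\alpha_j)$.
\ENDFOR
\end{algorithmic}
\end{algorithm}

Let $r_k(\lambda)$ and $s_k(\lambda)=\lambda/r_k(\lambda)$ be the rational functions obtained from \eqref{sc}, in place of $X_k$ and $Y_k$, when $A$ is replaced by a scalar $\lambda$. We estimate the Taylor coefficients in
\[
s_k(1-x)-\sqrt{1-x}=\sum_{n\geq0}e_{k,n}x^n
\]
in two ways. The first estimate is uniform in $k$ and $\delta$.

\begin{lemma}\label{lem:pos}
Let $k\geq1$. Then $1/r_k(\lambda)=\sum_j\beta_j/(\lambda+t_j)$, a finite sum with $\beta_j,t_j>0$. Moreover,
\[
s_k(1-x)=s_k(1)-\sum_{n\geq1}d_{k,n}x^n,\qquad0\leq d_{k,n}\leq8c_n,\qquad\sum_{n\geq1}d_{k,n}=s_k(1)\leq1 .
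\]
In particular, $|e_{k,n}|\leq7c_n$ for $n\geq1$.
\end{lemma}

\begin{proof}
Suppose that $r_k(\lambda)=\xi+\zeta\lambda+\sum_{j=1}^\ell\omega_j\lambda/(\lambda+\theta_j)$, with positive parameters and distinct $\theta_j$. This is true for $k=1$, with $\ell=0$. On each of the $\ell+1$ real intervals cut out by its poles, $r_k$ increases from $-\infty$ to $+\infty$. This accounts for all its $\ell+1$ zeros. They are simple, and negative because $r_k>0$ on $[0,\infty)$. The residues of $1/r_k$ are positive, since $r_k'>0$. This gives the stated expansion, and shows that $r_{k+1}$ again has the assumed form.

Expanding $s_k(\lambda)=\sum_j\beta_j\lambda/(\lambda+t_j)$ at $\lambda=1$ gives $d_{k,n}=\sum_j\beta_jt_j(1+t_j)^{-n-1}$. These numbers sum to $s_k(1)$, because $s_k(0)=0$. For $\lambda>0$, the arithmetic--geometric mean inequality in \eqref{sc} gives $r_k(\lambda)\geq\sqrt\lambda$, so $s_k(\lambda)\leq\sqrt\lambda$. Since $(1+t)^{n+1}\geq\frac{n+1}2t(1+nt)$ for $t>0$,
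\[
d_{k,n}\leq\frac2{n+1}\sum_j\frac{\beta_j}{1+nt_j}=\frac2{n+1}\,s_k(1/n)\leq2n^{-3/2}\leq8c_n .
\]
Finally, $e_{k,n}=c_n-d_{k,n}$ for $n\geq1$.
\end{proof}

For the second estimate we use the modulus $\mu(r)$ of the Gr\"otzsch ring. For $0<r<1$ it satisfies \cite[Chapter II, Section 2]{LV}
\begin{equation}\label{mu}
\mu\Big(\frac{2\sqrt r}{1+r}\Big)=\frac{\mu(r)}2,\qquad\mu(r)\,\mu\Big(\frac{1-r}{1+r}\Big)=\frac{\pi^2}2,\qquad\mu(r)<\ln\frac4r .
\end{equation}
We set
\[
\tau_k=\exp\Big(-\frac{\pi^2\,2^{k-1}}{\ln(32/\delta)}\Big).
\]

\begin{lemma}\label{lem:disc}
We have $\alpha_k\to1$, and $|e_{k,n}|\leq7\tau_k(1-\delta)^{-n}$ for $k\geq1$ and $n\geq0$.
\end{lemma}

\begin{proof}
Let $\eta_k=(1-\alpha_k)/(1+\alpha_k)$. By \eqref{mu}, $\mu(\eta_k)=\pi^22^{k-1}/\mu(\alpha_0)$ and $\mu(\alpha_0)<\frac12\ln(32/\delta)$. Hence $\eta_k<4e^{-\mu(\eta_k)}\leq4\tau_k^2$, and $\alpha_k\to1$.

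On $\Omega=\mathbb C\setminus(-\infty,0]$, the functions $u_k=r_k(\lambda)/\sqrt\lambda$ satisfy
\[
u_{k+1}=\frac12\Big(\sqrt{\alpha_k}\,u_k+\frac1{\sqrt{\alpha_k}\,u_k}\Big).
\]
By induction, $\operatorname{Re}u_k>0$ on $\Omega$, and $1\leq u_k\leq1/\alpha_k$ on $J=[\delta,2-\delta]$. So $h_k=(u_k-1)/(u_k+1)$ is analytic on $\Omega$, with $|h_k|<1$ there and $|h_k|\leq\eta_k$ on $J$.

The two-constants theorem \cite[Section 4.3]{Ransford}, applied in the upper and lower half planes, gives $|h_k(\lambda)|\leq\eta_k^{\vartheta/\pi}$, where $\vartheta$ is the angle under which $J$ is seen from $\lambda$. The interval $J$ is a diameter of the circle $|\lambda-1|=1-\delta$, so $\vartheta=\pi/2$ at the nonreal points of this circle. Hence $|h_k|\leq2\tau_k$ on the circle. There we also have $|\sqrt\lambda|\leq\sqrt2$, and $|s_k|\leq2$ by Lemma \ref{lem:pos}. Therefore
\[
|\sqrt\lambda-s_k(\lambda)|=|h_k(\lambda)|\,|\sqrt\lambda+s_k(\lambda)|\leq7\tau_k ,
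\]
and Cauchy's estimate concludes the proof.
\end{proof}

We can now prove the main result.

\begin{theorem}\label{thm:main}
Let $A$ be as in \eqref{A} and let $0<\delta<1$.
\begin{itemize}
\item[{\rm (i)}] Iteration \eqref{sc} does not break down, and every $Y_k$ is an $M$-matrix in $\QT$.
\item[{\rm (ii)}] The sequence $\{C_k\}$ converges in norm if and only if $A$ has an $M$-matrix square root in $\QT$. In that case $\|E_B-C_k\|\leq2\|Y_k-A^{1/2}\|\to0$.
\item[{\rm (iii)}] If $\rho(A_1)<1-\delta$, then for $k\geq1$
\[
|Y_k-A^{1/2}|\leq7\tau_k(A-\delta I)^{-1}.
\]
\item[{\rm (iv)}] If $A^{1/2}$ exists and $\delta=1/(N+1)$ for an integer $N\geq1$, then for $k\geq1$
\[
|Y_k-A^{1/2}|\leq56\,\tau_k\,G(1/N)+7\sum_{n>N}c_nA_1^n .
\]
\end{itemize}
\end{theorem}

\begin{proof}
The case $k=0$ of (i) is clear. For $k\geq1$, Lemma \ref{lem:pos} and induction show that $X_k=r_k(A)$ has the inverse $\sum_j\beta_jG(t_j)\in\QT$. Furthermore $Y_k=s_k(1)I-Z_k$, where $Z_k=\sum_nd_{k,n}A_1^n\geq0$ and $\rho(Z_k)\leq s_k(1)\leq1$. This proves (i).

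If $A^{1/2}$ exists, then
\begin{equation}\label{err}
Y_k-A^{1/2}=\sum_{n\geq0}e_{k,n}A_1^n ,
\end{equation}
and the correction part of this matrix is $E_B-C_k$. By Lemmas \ref{lem:pos} and \ref{lem:facts},
\[
\tfrac12\|E_B-C_k\|\leq\|Y_k-A^{1/2}\|\leq\sum_{n\leq N}|e_{k,n}|\,\|A_1^n\|+7\|B-B_N\|
\]
for every $N$. Letting first $k\to\infty$ and then $N\to\infty$, we get convergence from Lemma \ref{lem:disc} and Theorem \ref{thm:ex}.

Conversely, suppose that $\{C_k\}$ converges. Since $\|p\|_{\W}\leq1$, the two lemmas give $\|y_k-(1-f(p))\|_{\W}\leq\sum_n|e_{k,n}|\to0$. So $Y_k$ converges to some $Y\in\QT$. As $\alpha_k\to1$, \eqref{sc} gives $\|X_{k+1}-Y\|\leq\frac12\|X_k-Y\|+o(1)$. Hence $X_k\to Y$, and $Y^2=\lim X_kY_k=A$. Also $s_k(1)=1+e_{k,0}\to1$, so $I-Y$ is the limit of the commuting matrices $Z_k$. Thus $Y$ is an $M$-matrix, and (ii) is proved.

Part (iii) follows from \eqref{err} and Lemma \ref{lem:disc}, because $\sum_n(1-\delta)^{-n}A_1^n=(1-\delta)(A-\delta I)^{-1}$.

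For (iv), note that $(1-\delta)^{-1}=1+1/N$ and $(1+1/N)^{2N+1}\leq8$. For $n\leq N$, Lemma \ref{lem:disc} therefore gives $|e_{k,n}|\leq56\tau_k(1+1/N)^{-n-1}$. For $n>N$ we use $|e_{k,n}|\leq7c_n$. Inserting both bounds in \eqref{err} proves (iv).
\end{proof}

With $\gamma=1-\rho(A_1)>0$ and $\delta=\gamma/2$, parts (ii) and (iii) give the improvement of \eqref{old} stated in the introduction. The next bounds are not asymptotic.

\begin{corollary}\label{cor}
\begin{itemize}
\item[{\rm (a)}] Suppose $M=M(A)<\infty$. For $k\geq3$, set $\Lambda=\pi2^{k/2}/\sqrt3$ and $\delta=1/\lfloor e^{\Lambda}/32\rfloor$. Then
\[
\|E_B-C_k\|\leq340\,M\exp\big(-0.9\cdot2^{k/2}\big).
\]
This applies to every finitely representable $A$ that has an $M$-matrix square root in $\QT$.
\item[{\rm (b)}] Suppose $\|A_1\|\leq1-\gamma$ with $0\leq\gamma\leq1/2$, and let $0<\epsilon\leq10^{-4}$. Set
\begin{equation}\label{kstar}
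k_*=\log_2\ln\frac1\epsilon+\log_2\ln\frac1{\max\{\gamma,\epsilon^2\}} .
\end{equation}
Then $\|E_B-C_k\|\leq\epsilon$ for $k=\lceil k_*\rceil+3$, with $\delta$ as in {\rm (a)} if $\gamma\leq\epsilon^2$, and $\delta=\gamma/2$ otherwise.
\end{itemize}
\end{corollary}

\begin{proof}
(a) We have $e^\Lambda>128$, so $N=1/\delta-1$ satisfies $e^\Lambda/64\leq N\leq e^\Lambda/32$. Also $\ln(32/\delta)\leq\Lambda$ and $\pi^22^{k-1}=\frac32\Lambda^2$, so $\tau_k\leq e^{-3\Lambda/2}$. Theorem \ref{thm:main} and Lemma \ref{lem:tail} give
\[
\|E_B-C_k\|\leq112\,MN\tau_k+42\,M/\sqrt N\leq(3.5+336)\,Me^{-\Lambda/2}.
\]
It remains to note that $\pi/(2\sqrt3)>0.9$. The last assertion is Theorem \ref{thm:dich}.

(b) If $\gamma\leq\epsilon^2$, then $2^{k/2}\geq4\ln(1/\epsilon)$ and $M\leq1$. By (a), the error is at most $340\epsilon^{3.6}\leq\epsilon$. If $\gamma>\epsilon^2$, then $\|(A-\delta I)^{-1}\|\leq2/\gamma$, and the error is at most $28\tau_k/\gamma$. Since $\ln(64/\gamma)\leq7\ln(1/\gamma)$ and $2^k\geq8\ln(1/\epsilon)\ln(1/\gamma)$, we have $\tau_k\leq\epsilon^{4\pi^2/7}\leq\epsilon^5$. So the error is at most $28\epsilon^3\leq\epsilon$.
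\end{proof}

\section{A lower bound on the number of operations}\label{sec:low}
Consider the following model. The matrices $I$, $A$ and $T(b)$ are available at the start. At no cost, one may take the Toeplitz part of an available matrix, or form a linear combination of available matrices with arbitrary scalars, which may depend on $A$. A product $UV$, or a quotient $U^{-1}V$ with $U$ invertible, counts as one operation. The methods of Section \ref{sec:corr} fit this model, and \eqref{sc} produces $C_k$ with $k$ operations.

\begin{theorem}\label{thm:low}
Let $0\leq\gamma\leq1/2$ and $0<\epsilon\leq10^{-4}$, and let $k_*$ be given by \eqref{kstar}. For every integer $\ell$ with $0\leq\ell<k_*-9$, there is a finitely representable $M$-matrix $A=I-A_1$, with $A_1\geq0$ and $\|A_1\|\leq1-\gamma$, such that every $C$ obtained with at most $\ell$ operations satisfies $\|E_B-C\|>\epsilon$.
\end{theorem}

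\begin{proof}
Set
\[
n=2^{\ell+1}+2,\qquad\sigma=\tfrac14\ln\frac1{\max\{\gamma,\epsilon^2\}},\qquad w_j=e^{-j\sigma/n}\quad(1\leq j\leq n).
\]
Then $w_j^2\geq\gamma$ and $w_j\geq\sqrt\epsilon$. Take $A=\operatorname{diag}(w_1^2,\ldots,w_n^2,1,1,\ldots)$. We have $b=0$ and $E_B=I-A^{1/2}$.

We claim that after $i$ operations all available matrices have the form $q(A)d(A)^{-1}$, with a common polynomial $d$ and with $\deg q,\deg d\leq2^i$. This holds for $i=0$ with $d=1$. Linear combinations preserve the form. So do Toeplitz parts, which are multiples of $I$. For a product of $q_1/d$ and $q_2/d$, replace $d$ by $d^2$. For the quotient $q_2/q_1$, replace $d$ by $dq_1$. In both cases the degrees at most double, which proves the claim.

Suppose that $\|E_B-C\|\leq\epsilon$, and write $I-C=q(A)d(A)^{-1}$. Then $|q(w_j^2)/d(w_j^2)-w_j|\leq\epsilon$ for all $j$. The polynomial $g(w)=q(w^2)+wd(w^2)$ is nonzero, has degree less than $n$, and satisfies
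\[
|g(-w_j)|\leq\frac{\epsilon}{2w_j-\epsilon}\,|g(w_j)|\leq\sqrt\epsilon\,|g(w_j)| .
\]
Put $v_j=|g(w_j)|/\prod_l(w_j+w_l)$; these numbers are not all zero. Lagrange interpolation of $g$ at the points $-w_i$ gives
\[
v_j\leq\sqrt\epsilon\,\sum_{i=1}^nv_i\,\frac{2w_i}{w_i+w_j}\prod_{l\neq i}\frac{w_i+w_l}{|w_i-w_l|}.
\]
The factors in the product equal $\coth(|i-l|\sigma/(2n))$. Since $\ln\coth(s/2)$ is decreasing and its integral over $(0,\infty)$ is $\pi^2/4$, the product is at most $\exp(\pi^2n/(2\sigma))$. Choosing $j$ with $v_j$ maximal, we obtain $1\leq2n\sqrt\epsilon\exp(\pi^2n/(2\sigma))$. Thus
\[
\tfrac12\ln\frac1\epsilon\leq\ln(2\sigma)+\ln\frac n\sigma+\frac{\pi^2n}{2\sigma}\leq\tfrac14\ln\frac1\epsilon+\frac{6n}\sigma ,
\]
where we used $\ln(2\sigma)\leq\ln\ln(1/\epsilon)\leq\frac14\ln(1/\epsilon)$. Therefore $2^{\ell+2}\geq n\geq2^{k_*}/96$. This contradicts $\ell<k_*-9$.
\end{proof}

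Together with Corollary \ref{cor}(b), this places the worst-case number of operations between $k_*-9$ and $\lceil k_*\rceil+3$.

\section{Examples}\label{sec:examples}
In the following, $e_i$ denotes the $i$-th coordinate vector.

\begin{example}\label{ex:slow}\rm
Let $A_1=e_1e_1^T$. Then $b=0$, $E_B=A_1$ and $K_j=\frac j{j+1}A_1$, so the error of SDA is exactly $1/(2^k+1)$. Accuracy $10^{-15}$ requires $50$ steps. By Corollary \ref{cor}(a), Algorithm \ref{alg} reaches this accuracy with $k=11$ for every $A$ with $\|A_1\|\leq1$.
\end{example}

\begin{example}\label{ex:break}\rm
Let $A_1=T(z^{-1}/2)-\frac12e_2e_1^T+32e_1e_2^T$. This nonnegative matrix is block lower triangular, with a nilpotent leading $2\times2$ block, and $\rho(A_1)=1/2$. So $A$ is an invertible $M$-matrix. Here $b(z)=z^{-1}/4+\cdots$, and
\[
I-Q_0P_0=S^2\big(4I-2T(b)-A_1\big).
\]
The first two rows of the last factor are $(4,-32,0,\ldots)$ and $(-\frac12,4,0,\ldots)$, which are proportional. Thus SDA breaks down at its first step, while Theorem \ref{thm:main}(iii) applies with any $\delta<1/2$.
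\end{example}

\begin{example}\rm
Let $A_1=T(\frac13z^{-1}+\frac23z)+\frac23e_1e_1^T$. Its columns sum to $1$ and it is tridiagonal, so $\|A_1^n\|\leq2n+1$. Hence $A$ is an irreducible $M$-matrix. Its kernel in $\ell^\infty$ is spanned by $h=(2^{-i})_{i\geq1}$, and the bounded vector $g=(i2^{-i}-1)_{i\geq1}$ satisfies $Ag=h/3$.

Suppose that $U^2=A$ for a linear operator $U$ on $\ell^\infty$. Then $\ker U$ is a nonzero subspace of the one-dimensional space $\ker U^2$, so the two coincide. This forces $\ker A^2=\ker A$, a contradiction. So $A$ has no square root of any kind on $\ell^\infty$, in contrast with the finite case. By Theorem \ref{thm:irr}, it satisfies \eqref{bad}.
\end{example}

\begin{example}\rm
Theorem \ref{thm:dich} needs finite representability. The $M$-matrices
\[
A=\bigoplus_{j\geq1}\begin{bmatrix}j^{-1}&-j^{-3/4}\\0&j^{-1}\end{bmatrix},\qquad
U=\bigoplus_{j\geq1}\begin{bmatrix}j^{-1/2}&-\frac12j^{-1/4}\\0&j^{-1/2}\end{bmatrix}
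\]
belong to $\QT$ and satisfy $U^2=A$. However, $t\|G(t)\|\geq j^{1/4}/4$ at $t=1/j$, so $M(A)=\infty$. Parts (ii) and (iv) of Theorem \ref{thm:main} still apply, but Corollary \ref{cor} does not.
\end{example}

\section{Conclusions}\label{sec:concl}
We have characterized the quasi-Toeplitz $M$-matrices that have a square root of the same kind, and shown that a scaled doubling algorithm computes the correction part whenever such a root exists. Under the resolvent bound $M(A)<\infty$, which is automatic for finitely representable matrices that have such a root, the number of steps is doubly logarithmic in $1/\epsilon$. For $\|A_1\|\leq1-\gamma$ with $0\leq\gamma\leq1/2$, it is optimal up to an additive constant in the model of Section \ref{sec:low}.

Our counts refer to exact operations in $\QT$. We have not analyzed truncation, rounding errors or the growth of the numerical bandwidth, and we report no timings. In floating-point arithmetic, Newton's iteration is normally run in a coupled form for reasons of stability \cite{Gawlik}. An error analysis of such a form in quasi-Toeplitz arithmetic remains to be done.

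\end{document}
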